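# The limits of separate smoothing in hazard rate estimation for right censored data

Claude

*Autonomous unpublished manuscript*

Keywords: SURVIVAL DATA; HAZARD RATE; RATIO ESTIMATOR; KOLMOGOROV WIDTH; WAVELET THRESHOLDING

## Abstract

This paper studies all hazard rate estimators that divide a function of the observed failure times by a function of the pooled follow-up times. Both functions may be nonlinear and data driven. Risk is the mean integrated squared error of the log hazard on a fixed interval, maximized over censoring distributions whose survival function is bounded below there, atoms at zero included. We prove that every such estimator is dominated, up to constants, by projection onto one nonrandom subspace. This holds simultaneously over all star-shaped classes of log hazards that are bounded in a Sobolev space of index above 3/2. Conversely, every projection is matched by a ratio estimator, up to constants and a term of order 1/n. The best rate for ratio estimators on any such class is therefore given by its Kolmogorov widths. The index 3/2 cannot be lowered, and it becomes γ + 1/2 when the censoring has smoothness γ > 1. We also find the exact rate for ratio estimators on every Besov ball with s > 1/p. When s ≥ γ, with γ = 1 for unrestricted censoring, a ratio estimator attaining that rate converges no faster for unit exponential lifetimes, so it cannot adapt to greater smoothness.

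## 1 Introduction

A follow-up study produces two natural summaries: the times at which failures were seen, and the number of subjects still under observation at each time. The hazard rate is the quotient of the corresponding population curves. One of the oldest ways to estimate it is to smooth each summary on its own and divide (Watson and Leadbetter, 1964, Blum and Susarla, 1980).

Antoniadis, Grégoire and Nason (1999) built a fast estimator of this kind from linear wavelet smoothers. They obtained the optimal rate when the subdensity of the observed failures is smooth, an assumption that involves the censoring as well as the hazard. They left open whether another smoother in the denominator would do better, and they noted the difficulty of making the method locally adaptive. Brunel and Comte (2005) proved adaptivity for a ratio estimator, under a restriction that their direct estimator does not need. For direct estimators there is now an extensive optimality theory (Huber and MacGibbon, 2004, Reynaud-Bouret, 2006, Efromovich, 2016, Castillo and van der Pas, 2021).

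The same issue arises for ratios of two densities. A common bandwidth cancels part of the bias (Hall and Wand, 1988, Kelsall and Diggle, 1995). Direct methods have rates governed by the smoothness of the ratio alone (Kpotufe, 2017, Holzmann and Meister, 2026), and this is often read as evidence against dividing separate estimates. These results concern particular procedures or unrestricted minimax risks. They do not say what the best pair of smoothers could achieve, which is the question answered here.

Let the lifetimes $X_1,\dots,X_n$ be i.i.d. with hazard rate $\lambda$. Let the censoring times $C_1,\dots,C_n$ be i.i.d. with cdf $G$, independent of the lifetimes. The study covers $[0,1]$, so we observe
$$Z_i=\min(X_i,C_i,1),\qquad \delta_i=\mathbf I_{[X_i\le \min(C_i,1)]}.$$
Put $W_i=Z_i$ if $\delta_i=1$, and let $W_i$ be a dummy symbol $\dagger$ otherwise. The law of $W_i$ is determined by the subdensity $f^*$ of observed failures, and that of $Z_i$ by $\bar L(t)=\mathbb P(Z_i>t)$. Almost everywhere on $[0,1]$ we have $\lambda=f^*/\bar L$. A *ratio estimator* is any estimator of the form
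$$\hat\lambda(t)=\frac{A(t;W_1,\dots,W_n)}{B(t;Z_1,\dots,Z_n)}\tag{1}$$
with $A$ and $B$ positive and jointly measurable. Each may use thresholding, cross-validation or any other device, and neither has to be consistent for anything.

Our main result is that this freedom is of no use for sufficiently smooth hazards. Measure error on the log scale, take the worst case over censoring, and consider bounded star-shaped classes of Sobolev smoothness above 3/2. Then, up to constants and a term of order $1/n$, every estimator (1) is matched on all these classes at once by the following procedure, for one fixed subspace $S$.

**Step 1** Bin the failures and the time at risk into about $\sqrt n$ intervals, and take logarithms.

**Step 2** Project both log histograms onto $S$, exponentiate, and divide.

Separate smoothing thus loses nothing in rate on such a class when a fixed linear smoother is optimal for it, however rough the censoring. It cannot gain from sparsity or from additional unknown smoothness.

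Section 2 states the results and Section 3 gives examples. Proofs are in the appendix.

## 2 Ratio estimators of the hazard rate function

### 2.1 Notation and model set-up

Write $\theta=\log\lambda$, and let $\|\cdot\|$ be the norm of $L^2=L^2([0,1])$. Fix $M>0$. Let $\mathcal G_1$ be the class of all distributions on $[0,\infty)$ with $1-G(1)\ge e^{-M}$. For $\gamma>1$, let $\mathcal G_\gamma$ consist of those $G\in\mathcal G_1$ with $\|\log(1-G)\|_{C^\gamma[0,1]}\le M$. Thus $\gamma=1$ means that no smoothness is required of the censoring. An atom at zero, representing subjects lost on entry, is allowed in every class and is used in our lower bounds.

For a fixed $\gamma\ge1$, the risk of an estimator is
$$R(\theta)=\sup_{G\in\mathcal G_\gamma}\mathbb E\|\log\hat\lambda-\theta\|^2,\qquad\text{and we set}\qquad R^*(\theta)=\sup_{0\le x\le1}R(x\theta).$$
In particular $R(0)$ is the risk for unit exponential lifetimes. A class $\Theta$ is *star-shaped* if $x\Theta\subset\Theta$ for $0\le x\le1$. On such a class $R$ and $R^*$ have the same supremum.

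We use an orthonormal wavelet basis $\{\psi_{j,k}\}$ on the interval (Cohen *et al.*, 1993), with $2^j$ wavelets at level $j$ and the coarse scaling functions counted as an initial level. Its regularity and number of vanishing moments exceed 3 and all smoothness indices in use. With $\theta_{j,k}=\langle\theta,\psi_{j,k}\rangle$, the Sobolev space $H^\alpha$ has norm $\|\theta\|_\alpha^2=\sum_{j,k}2^{2j\alpha}\theta_{j,k}^2$. For $1\le p\le\infty$ and $s>1/p$, the ball of radius $\rho$ in the Besov space $B^s_{p,\infty}$ is
$$\Theta^s_p=\{\theta:\ \|\theta_{j,\cdot}\|_{\ell^p}\le\rho\,2^{-j(s+1/2-1/p)}\text{ for all }j\}.$$
It is bounded in the supremum norm and in $B^{s'}_{2,\infty}$, where $s'=s-(1/p-1/2)_+$. We shall also use the standard bound
$$\Big\|\sum_ku_k\psi_{j,k}\Big\|_{C^\gamma}\le C\,2^{j(\gamma+1/2)}\max_k|u_k|.\tag{2}$$
The positive constants $c$ and $C$ never depend on $n$.

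The log scale is convenient, but the bounds also bear on the usual mean integrated squared error (MISE). Suppose that $\|\theta\|_\infty\le\rho$ and that $B$ takes its values in a fixed interval $[b_1,b_2]\subset(0,\infty)$. Truncating $A$ to $[b_1e^{-\rho},b_2e^{\rho}]$ does not increase $|A/B-\lambda|$, even if $A$ was allowed to be negative. After this truncation the error in $\log\hat\lambda$ is at most a constant times the error in $\hat\lambda$. Our lower bounds therefore hold for the MISE of such estimators. Our upper bounds hold for the MISE once $\hat\lambda$ is truncated to $[e^{-\rho},e^\rho]$.

### 2.2 Domination by a linear projection

The following theorem is our main result.

**Theorem 1**
*Let $\alpha>\gamma+1/2$. There is a constant $C=C(\alpha,\gamma,M)$ with the following property. For every $n$ and every ratio estimator there is a nonrandom finite dimensional subspace $S\subset L^2$ such that*
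$$\frac{\dim S}{n}\le C\,R(0)\qquad\text{and}\qquad \operatorname{dist}^2(\theta,S)\le C\,(1+\|\theta\|_\alpha^2)\,R^*(\theta)\quad\text{for every }\theta\in H^\alpha .\tag{3}$$

The left-hand sides are the variance and squared bias of a projection estimator. The subspace does not depend on $\theta$, so (3) constrains the whole risk function of the estimator.

The proof has two parts. The first expresses the fact that the numerator cannot tell a change in the hazard from a change in the censoring. For small positive constants $m$ and $\varepsilon_0$, put
$$\eta_0(t)=-t-m(1+t),\qquad \mathcal U=\{u:\|u\|_{C^\gamma}<\varepsilon_0\}.$$
For $u,v\in\mathcal U$, the *model* $(u,v)$ is defined by
$$\bar L=e^{\eta_0+u},\qquad f^*=e^{\eta_0+v},\qquad \theta=v-u .$$

**Lemma 1**
*There are $m$, $\varepsilon_0$ and $C_0$, depending only on $\gamma$ and $M$, such that all these models have censoring distribution in $\mathcal G_\gamma$ and the following holds. For every ratio estimator with $R(0)<\infty$ there is a map $\Phi:\mathcal U\to L^2$, continuously differentiable on finite dimensional sections, with*
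$$\|\Phi(v)-\Phi(u)-(v-u)\|\le R(v-u)^{1/2}+R(0)^{1/2}\tag{4}$$
*for all $u,v\in\mathcal U$. Moreover, for every finite $L^2$-orthonormal system $\{h_k\}\subset C^\gamma$,*
$$\sum_k\|\partial_{h_k}\Phi(v)\|^2\le C_0\,nR(0).\tag{5}$$

Up to a fixed additive function, $\Phi(v)$ is the expectation of $\log A$. The use of the information inequality to obtain bounds like (5) goes back at least to Brown and Low (1991).

The second part replaces $\Phi$ by a linear map, obtained by averaging its derivative. This idea is familiar from the Hunt–Stein theorem and from the linearization of Lipschitz maps (Benyamini and Lindenstrauss, 2000). Those arguments use an invariant mean, which the bounded set $\mathcal U$ does not carry. We use instead the cosine prior of the van Trees inequality (Gill and Levit, 1995).

**Lemma 2**
*Let $Q=\prod_{k=1}^N[-a_k,a_k]$ and $w(u)=\prod_ka_k^{-1}\cos^2\{\pi u_k/(2a_k)\}$. Let $\Gamma$ be a continuously differentiable map from a neighbourhood of $Q$ into a Hilbert space, and let $h\in\mathbb R^N$. Suppose that $\|\Gamma(u+xh)-\Gamma(u)\|\le\varepsilon$ whenever $0\le x\le 1$ and $u,u+xh\in Q$. Then*
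$$\Big\|\int_Qw\,\partial_h\Gamma\Big\|\le\varepsilon\Big\{1+\pi\Big(\sum_kh_k^2/a_k^2\Big)^{1/2}\Big\}.$$

This bound involves neither the dimension $N$ nor the size of the derivative of $\Gamma$. Both are large in our application.

### 2.3 Attaining the bound by smoothing on the log scale

Divide $[0,1]$ into $K=2^J\le n$ equal bins. Let $\Pi g$ denote the step function of bin averages of $g$, and let $\bar L_n$ be the empirical survival function of the $Z_i$. On each bin $I$ define
$$U_0=\log\Big\{\frac Kn\big(1+\#\{i:W_i\in I\}\big)\Big\},\qquad V_0=\log\Big\{\Pi\bar L_n+\frac Kn\Big\}.$$
The difference $U_0-V_0$ is essentially the classical log occurrence/exposure rate. Transforming binned counts before smoothing is also the basis of the density estimator of Brown *et al.* (2010). Here the logarithm serves to make the censoring an additive term common to both halves.

**Lemma 3**
*Let $\|\theta\|_\infty\le\rho$ and $G\in\mathcal G_1$. Then*
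$$U_0=\log\Pi\bar L+\theta+\xi_1+r_1,\qquad V_0=\log\Pi\bar L+\xi_2+r_2,$$
*where, for $i=1,2$ and with $C=C(\rho,M)$,*
$$\mathbb E\|r_i\|^2\le C\{\|\theta-\Pi\theta\|^2+(K/n)^2\}.$$
*For every $h$ with $\|h\|=1$, the variable $\langle\xi_i,h\rangle$ is an average of $n$ i.i.d. centred variables with variance at most $C$ and modulus at most $C\sqrt K$. In particular $\mathbb E\langle\xi_i,h\rangle^4\le Cn^{-2}$.*

Let $P_S$ denote orthogonal projection onto $S$.

**Theorem 2**
*Let $n\ge4$ and $\sqrt n\le K<2\sqrt n$. For any finite dimensional subspace $S\subset L^2$, the ratio estimator with $A=\exp(P_SU_0)$ and $B=\exp(P_SV_0)$ satisfies*
$$R(\theta)\le\operatorname{dist}^2(\theta,S)+C\,\frac{1+\dim S}{n}$$
*for every $\gamma\ge1$ and every $\theta$ in the ball of radius $\rho$ of $H^1$. The constant depends only on $\rho$ and $M$.*

The Kolmogorov widths of a class are $d_D(\Theta)=\inf_{\dim S\le D}\sup_{\theta\in\Theta}\operatorname{dist}(\theta,S)$. Their role for linear estimators is well known (Donoho *et al.*, 1990). Theorems 1 and 2 show that they govern all ratio estimators.

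**Corollary 1**
*Let $\Theta\ne\{0\}$ be star-shaped and bounded in $H^\alpha$ for some $\alpha>\gamma+1/2$. Then, with the infimum taken over all ratio estimators,*
$$\inf\ \sup_{\theta\in\Theta}R(\theta)\asymp\min_{D\ge0}\Big\{\frac Dn+d_D(\Theta)^2\Big\}.$$

The extra term $1/n$ in Theorem 2 is absorbed because the right-hand side is at least $\min\{1/n,d_0(\Theta)^2\}$. A class has the same widths as its symmetric convex hull, so for ratio estimators the two are equally hard.

### 2.4 Exact rates over Besov balls

For rougher hazards, nonlinear smoothers can help. Define the effective smoothness
$$\sigma=s-\Big(1-\frac p2\Big)_+\min\Big\{(s-\gamma)_+,\frac1p\Big\}.\tag{6}$$

**Theorem 3**
*Let $1\le p\le\infty$, $s>1/p$ and $\gamma\ge1$. Then, as $n\to\infty$, with the infimum taken over all ratio estimators,*
$$\inf\ \sup_{\theta\in\Theta^s_p}R(\theta)\asymp n^{-2\sigma/(2\sigma+1)}.$$
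*If $s\ge\gamma$, every ratio estimator also satisfies*
$$\sup_{\theta\in\Theta^s_p}R(\theta)\ge c\,\{1+nR(0)\}^{-2\sigma},\tag{7}$$
*with $c$ independent of the estimator.*

For $p\ge2$ we have $\sigma=s$, which gives the ordinary minimax rate. For $p<2$ there are three regimes.

| Range of $s$ | $\sigma$ | Best rate for ratio estimators |
|---|---|---|
| $s\le\gamma$ | $s$ | the minimax rate |
| $\gamma<s<\gamma+1/p$ | $\frac p2s+(1-\frac p2)\gamma$ | strictly between the other two |
| $s\ge\gamma+1/p$ | $s+\frac12-\frac1p$ | the linear minimax rate |

The two outer rates are those found for density estimation by Donoho *et al.* (1996). The middle rate is attained by soft thresholding $U_0$ and $V_0$ separately. The thresholds are set by the roughness of the censoring and lie far above the noise level. The existence of this regime shows that the smoothness condition in Theorem 1 cannot be relaxed.

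**Corollary 2**
*If $0\le\alpha<\gamma+1/2$, there is no constant $C$ for which the conclusion of Theorem 1 holds.*

For comparison, the same two histograms give an adaptive estimator if they are combined *before* thresholding. This estimator is not of the form (1). The next bound is the oracle inequality of Donoho and Johnstone (1994) in the present setting.

**Proposition 1**
*Take $K$ as in Theorem 2. Estimate $\theta$ by soft thresholding the coefficients of $U_0-V_0$ at levels $j<J$, with threshold $\kappa(\log n/n)^{1/2}$. If $\kappa\ge\kappa_0(\rho,M)$, then for $\theta$ in the ball of radius $\rho$ of $H^1$,*
$$R(\theta)\le C\sum_{j,k}\min\Big(\theta_{j,k}^2,\frac{\log n}n\Big)+\frac Cn .$$

By the usual calculation, this is $\mathcal O\{(\log n/n)^{2s/(2s+1)}\}$ on every $\Theta^s_p$ contained in that ball.

## 3 Examples

### 3.1 Choosing the resolution from the data

Let $s\ge\gamma$, and suppose that a ratio estimator attains the rate $n^{-2s/(2s+1)}$ on the Hölder–Zygmund ball $\Theta^s_\infty$. Then (7) gives
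$$R(0)\ge c\,n^{-2s/(2s+1)}$$
for large $n$. In the worst case over censoring, the estimator converges no faster for exponential lifetimes than for the hardest member of the ball. It is therefore suboptimal by a power of $n$ on every smoother ball.

This covers cross-validation on the binned failures, as used by Antoniadis *et al.* (1999), and any other rule that tunes each half from its own data. It also shows that adaptivity results for ratio estimators, such as that of Brunel and Comte (2005), must carry some restriction.

### 3.2 A change in risk at an unknown date

Antoniadis *et al.* (1999) suggest that local increases in the re-employment hazard may reflect the expiry of benefits. A simple model for a smooth change beginning at an unknown date is
$$\Theta=\{t\mapsto b\,(t-y)_+^2:\ |b|\le1,\ 0\le y\le1\}.$$
Take $\gamma=1$. This class is star-shaped and bounded in $H^2$.

Its widths satisfy $d_D(\Theta)\asymp D^{-5/2}$. The upper bound comes from piecewise quadratics on equal cells, which are exact except on one cell. For the lower bound, third differences in $y$ with step $1/(6D)$ give $2D$ disjointly supported B-splines of norm $cD^{-5/2}$. Each lies within $8\sup_\Theta\operatorname{dist}(\theta,S)$ of $S$. If $\dim S\le D$, one of these orthogonal functions has at least half its squared norm outside $S$.

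By Corollary 1, the best ratio estimator has risk of order $n^{-5/6}$ on this two-parameter family. Each member has boundedly many nonzero wavelet coefficients per level, so Proposition 1 gives $(\log n)^2/n$.

### 3.3 Ratios of two densities

The argument for Theorem 1 also applies outside survival analysis. Take independent samples of size $n$ from densities $g_1$ and $g_0$ on $\mathbb R^d$, and let $\theta=\log(g_1/g_0)$ on $[0,1]^d$. Let $A$ depend on the first sample and $B$ on the second. Define $R(\theta)$ as the supremum of $\mathbb E\|\log(A/B)-\theta\|^2_{L^2([0,1]^d)}$ over the pairs that have this log ratio and satisfy $1/8\le g_0\le1/2$ on the cube. An empty supremum is zero.

**Proposition 2**
*In this setting the conclusion of Theorem 1 holds for every $\alpha>d/2$, with $C=C(\alpha,d)$.*

## Conclusion

We have determined the best rate for ratio estimators, in the worst case over censoring, on all Besov balls with $s>1/p$ and on all bounded star-shaped classes of Sobolev smoothness above $\gamma+1/2$. On the latter classes, a common linear smoother on the log scale is as good as any pair of smoothers. To adapt there, an estimator must use failures and follow-up times jointly, at least in its tuning.

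The constants in our bounds are not sharp, and we have not settled the borderline $\alpha=\gamma+1/2$. The lower bounds do not exclude good performance under a particular favourable censoring distribution.

## Appendix

### Proof of Lemma 1

*The models.* Given $u,v\in\mathcal U$, put $\lambda=e^{v-u}$ and define $G$ on $[0,1]$ by
$$\log\{1-G(t)\}=-m(1+t)+u(t)+\int_0^t(\lambda-1).$$
Choose first $m$ and then $\varepsilon_0$ small. The right-hand side is then negative at zero, has derivative at most $-m/2$, and has $C^\gamma$ norm at most $M$. We may also assume $\lambda\le2$. So $G\in\mathcal G_\gamma$, and
$$\bar L(t)=\{1-G(t)\}e^{-\int_0^t\lambda}=e^{\eta_0(t)+u(t)},\qquad f^*=\lambda\bar L=e^{\eta_0+v}.$$
The law of the $W_i$ depends only on $v$, and that of the $Z_i$ only on $u$.

Let $q(z)=\mathbb P(\delta_i=1\mid Z_i=z)$. It vanishes at the atoms $0$ and $1$. Elsewhere it equals $\lambda/(\lambda+\mu)$, where $\mu\ge m/2$ is the censoring hazard. Hence $q\le q_0=4/(4+m)<1$.

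*The map $\Phi$.* Let $U=\log A$ and $V=\log B$. Dividing both $A$ and $B$ by $A(t;\dagger,\dots,\dagger)$, we may assume that $U=0$ when no failure is observed. In the model $(v,v)$ this event has conditional probability at least $(1-q_0)^n$ given the $Z_i$. Hence $\mathbb E\|V\|^2\le(1-q_0)^{-n}R(0)$, and $\mathbb E\|U\|^2$ is finite too.

We can thus define $\Phi(v)=\mathbb E_vU$ and $\Psi(u)=\mathbb E_uV$ in $L^2$. Jensen's inequality in the models $(u,v)$ and $(u,u)$ gives
$$\|\Phi(v)-\Psi(u)-(v-u)\|^2\le R(v-u),\qquad\|\Phi(u)-\Psi(u)\|^2\le R(0).$$
This proves (4).

*The variance of the numerator.* The two halves are dependent, so we must check that $V$ cannot cancel the noise in $U$. For a square integrable function $g$ with $g(\dagger)=0$,
$$\mathbb E\operatorname{Var}\{g(W_1)\mid Z_1\}=\mathbb E[q(Z_1)\{1-q(Z_1)\}g(Z_1)^2]\ge(1-q_0)\,\mathbb E g(W_1)^2 .$$
Variances are unchanged by adding a constant to $g$. So $\operatorname{Var}\mathbb E\{g(W_1)\mid Z_1\}\le q_0\operatorname{Var}g(W_1)$ for every square integrable $g$.

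This inequality extends to functions of $W_1,\dots,W_n$ (Witsenhausen, 1975). Indeed, conditional expectation maps each Hoeffding component of order $k$ to the corresponding component for the $Z_i$, and multiplies its squared norm by at most $q_0^k$. Since $V$ is a function of the $Z_i$, in the model $(v,v)$ we obtain
$$R(0)\ge\int_0^1\mathbb E\operatorname{Var}\{U(t)\mid Z_1,\dots,Z_n\}\,dt\ge(1-q_0)\int_0^1\operatorname{Var}U(t)\,dt.\tag{8}$$

*The derivative.* On finite dimensional sections of $\mathcal U$, the likelihood of the $W_i$ is smooth in $v$, with derivatives bounded uniformly in the data. So $\Phi$ is continuously differentiable there, and $\partial_h\Phi(v)(t)=\operatorname{Cov}\{U(t),\ell_h\}$, where $\ell_h$ is the score in the direction $h$.

One observation contributes $h(W_i)$ to the score if $W_i\ne\dagger$, and $-\int hf^*/(1-\int f^*)$ otherwise. As $1-\int f^*\ge1-q_0$, we have $\mathbb E\ell_h^2\le Cn\|h\|^2$. Taking the supremum over unit vectors $h$ in the span of the $h_k$,
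$$\sum_k\{\partial_{h_k}\Phi(v)(t)\}^2=\sup_h\operatorname{Cov}\{U(t),\ell_h\}^2\le Cn\operatorname{Var}U(t).$$
Integration over $t$ and (8) give (5). ∎

### Proof of Lemma 2

Assume $h\neq0$. Restrict $w$ and $\Gamma$ to a line $x\mapsto u+xh$ that meets the interior of $Q$. On the segment inside $Q$, the function $w$ is log-concave and vanishes at both ends. Let $x_0$ be its mode. Then
$$\int|w'(x)|\,|x-x_0|\,dx=-\int w'(x)(x-x_0)\,dx=\int w .$$
Joining $x_0$ to $x$ by steps of length at most one gives $\|\Gamma(x)-\Gamma(x_0)\|\le\varepsilon(1+|x-x_0|)$. Integration by parts now yields
$$\Big\|\int w\,\Gamma'\Big\|=\Big\|\int w'\,\{\Gamma-\Gamma(x_0)\}\Big\|\le\varepsilon\Big(\int w+\int|w'|\Big).$$
Integrating over all lines parallel to $h$, we find $\|\int_Qw\,\partial_h\Gamma\|\le\varepsilon(1+\int_Q|\partial_hw|)$.

Under the probability density $w$, the variables $\partial_k\log w$ are independent and centred, with variances $\pi^2/a_k^2$. The Cauchy–Schwarz inequality gives $\int_Q|\partial_hw|\le\pi(\sum_kh_k^2/a_k^2)^{1/2}$. ∎

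### Proof of Theorem 1

If $R(0)=\infty$, take $S=\{0\}$. Otherwise let $\Phi$ be as in Lemma 1, and put $\Gamma(u)=\Phi(u)-u$. By (5) and the convexity of $\mathcal U$, the map $\Gamma$ is Lipschitz for the $L^2$ norm, with constant $\Lambda=1+\{C_0nR(0)\}^{1/2}$.

Let $a_j=c_12^{-j\alpha}$. By (2) and $\alpha>\gamma+1/2$, we can choose $c_1$ so that every $u$ with $|u_{j,k}|\le a_j$ for all $j,k$ belongs to $\frac12\mathcal U$. Let $P_l$ be the projection onto the levels $j<l$. Let $Q_l$ be the box $|u_{j,k}|\le a_j$ in the range of $P_l$, and $w_l$ the corresponding density of Lemma 2. Define a linear operator on $L^2$ by
$$T_lh=\int_{Q_l}w_l(u)\,\partial_{P_lh}\Phi(u)\,du .$$
By (5) and Jensen's inequality, its Hilbert–Schmidt norm satisfies $\|T_l\|_{HS}^2\le C_0nR(0)$. A subsequence therefore converges weakly in the Hilbert–Schmidt space to an operator $T$ with the same bound. This operator does not depend on $\theta$.

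Suppose first that $\|\theta\|_\alpha\le c_1$. Then $\sum\theta_{j,k}^2/a_j^2\le1$, and in particular $\theta\in\frac12\mathcal U$. For $u\in Q_l$ and $0\le x\le1$, both $u+x\theta$ and $u+xP_l\theta$ lie in $\mathcal U$. By (4),
$$\|\Gamma(u+xP_l\theta)-\Gamma(u)\|\le2R^*(\theta)^{1/2}+\Lambda\|\theta-P_l\theta\|.$$
Lemma 2 with $h=P_l\theta$ gives
$$\|T_l\theta-P_l\theta\|\le(1+\pi)\{2R^*(\theta)^{1/2}+\Lambda\|\theta-P_l\theta\|\}.$$
Let $l\to\infty$ along the subsequence, with $n$ fixed. By weak lower semicontinuity of the norm, $\|T\theta-\theta\|\le2(1+\pi)R^*(\theta)^{1/2}$.

If $\|\theta\|_\alpha>c_1$, apply this to $x\theta$ with $x=c_1/\|\theta\|_\alpha$, and use $R^*(x\theta)\le R^*(\theta)$. In both cases
$$\|(I-T)\theta\|^2\le C(1+\|\theta\|_\alpha^2)R^*(\theta).$$

Finally, let $S$ be the spectral subspace of $(I-T)^*(I-T)$ for the interval $[0,1/4]$. Then $\operatorname{dist}^2(\theta,S)\le4\|(I-T)\theta\|^2$. Every $h\in S$ satisfies $\|Th\|\ge\|h\|/2$, so $\dim S\le4\|T\|^2_{HS}\le4C_0nR(0)$. This proves (3). ∎

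### Proof of Lemma 3

Both $f^*$ and $\bar L$ lie between positive constants almost everywhere. Let $\hat g_1$ be the histogram equal to $(K/n)\#\{i:W_i\in I\}$ on the bin $I$, and let $\hat g_2=\Pi\bar L_n$. Their means are $g_1=\Pi f^*$ and $g_2=\Pi\bar L$. Put $\xi_i=(\hat g_i-g_i)/g_i$.

For $\|h\|=1$, the functions $e_i=\Pi h/g_i$ satisfy $\|e_i\|\le C$ and $\|e_i\|_\infty\le C\sqrt K$. The variable $\langle\xi_1,h\rangle$ is the centred sample mean of $\delta\,e_1(Z)$, and $\langle\xi_2,h\rangle$ is that of $\int_0^Ze_2$. This proves the assertions on $\xi_i$. The fourth moment is at most $C(n^{-2}+Kn^{-3})\le Cn^{-2}$.

At a fixed point, $\hat g_i$ is an average of $n$ i.i.d. variables in $[0,K]$ with mean of order one. Hence $\mathbb E\xi_i^4\le C(K/n)^2$, and Chernoff's bound gives $\mathbb P(\xi_i<-1/2)\le e^{-cn/K}$. The quantity
$$|\log(\hat g_i+K/n)-\log g_i-\xi_i|$$
is at most $C(\xi_i^2+K/n)$ when $\xi_i\ge-1/2$, and at most $C+\log(n/K)$ otherwise. Its second moment is therefore at most $C(K/n)^2$.

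It remains to compare $\log(g_1/g_2)$ with $\theta$. On a bin $I$, the ratio $g_1/g_2$ is the average of $\lambda$ with weight $\bar L$. So for $t\in I$,
$$|\log(g_1/g_2)-\theta(t)|\le CK\int_I|\theta(y)-\theta(t)|\,dy .$$
Squaring and integrating gives $\|\log(g_1/g_2)-\theta\|\le C\|\theta-\Pi\theta\|$. ∎

### Proof of Theorem 2

By Lemma 3 and Pythagoras' theorem,
$$\|\log\hat\lambda-\theta\|^2=\operatorname{dist}^2(\theta,S)+\|P_S(\xi_1-\xi_2+r_1-r_2)\|^2 .$$
Expansion in an orthonormal basis of $S$ gives $\mathbb E\|P_S\xi_i\|^2\le C\dim S/n$. On a ball of $H^1$ the functions $\theta$ are uniformly bounded and $\|\theta-\Pi\theta\|\le C/K$. Hence $\mathbb E\|r_i\|^2\le C/n$. ∎

### Proof of Theorem 3

*Lower bound for $s\ge\gamma$.* Write $\bar R=\sup_{\Theta_p^s}R$ and assume it is finite. Let $j\ge1$ be the smallest wavelet level with $2^j\ge16C_0nR(0)$, so that $2^j\asymp1+nR(0)$. By (2), for $a=c\,2^{-j(\gamma+1/2)}$ with $c$ small, the box
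$$Q=\Big\{\sum_ku_k\psi_{j,k}:|u_k|\le a\Big\}$$
lies in $\mathcal U$. Let $u$ be uniform on $Q$. By (5), at least $2^{j-1}$ indices $k$ satisfy $\mathbb E\|\partial_{\psi_{j,k}}\Phi(u)\|^2\le1/8$. Choose a set $\mathcal K$ of $N\le2^{j-1}$ such indices.

Let $b\le a$ be such that $2a/b$ is an integer, and cut $[-a,a]$ into intervals of length $b$. Obtain $v$ from $u$ by redrawing each coordinate in $\mathcal K$, independently and uniformly, within the interval that contains it. Then $\mathbb E\|v-u\|^2=Nb^2/6$.

Given these intervals and the remaining coordinates, $u$ and $v$ are independent and uniform on a cube of side $b$. The Poincaré constant of this cube is $b^2/\pi^2$ in every dimension. Therefore
$$\mathbb E\|\Phi(v)-\Phi(u)\|^2\le\frac{2b^2}{\pi^2}\cdot\frac N8\le\frac{Nb^2}{24}.$$
If $N^{1/p}b\le\rho\,2^{-j(s+1/2-1/p)}$, then $v-u\in\Theta^s_p$. In that case (4) and Minkowski's inequality give $4\bar R\ge Nb^2/24$.

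The following choices meet all these constraints when the constants in $b$ are small enough.

- If $p\ge2$, take $N=2^{j-1}$ and $b\asymp2^{-j(s+1/2)}$.
- If $p<2$ and $s-\gamma\le1/p$, take $N=\lceil2^{j\{1-p(s-\gamma)\}-1}\rceil$ and $b\asymp2^{-j(\gamma+1/2)}$.
- If $p<2$ and $s-\gamma>1/p$, take $N=1$ and $b\asymp2^{-j(s+1/2-1/p)}$.

In each case $Nb^2\asymp2^{-2j\sigma}$, which proves (7). Since $R(0)\le\bar R$, it follows that $\bar R\ge c\,n^{-2\sigma/(2\sigma+1)}$.

*Lower bound for $s<\gamma$.* Here $\sigma=s$, and the usual bound for unrestricted estimators applies. Fix $G$, take $2^j\asymp n^{1/(2s+1)}$, and consider $\theta=cn^{-1/2}\sum_k\pm\psi_{j,k}\in\Theta^s_p$. The Kullback–Leibler divergence between neighbouring vertices is
$$n\int\bar L\,\{\lambda\log(\lambda/\tilde\lambda)-\lambda+\tilde\lambda\}\le Cn\|\theta-\tilde\theta\|^2=4Cc^2 .$$
For small $c$, Assouad's lemma gives a risk of order at least $2^j/n$.

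*Upper bound.* Choose powers of two with $D=2^{j_0}\asymp n^{1/(2\sigma+1)}$ and $K=2^J\asymp(nD)^{1/2}\asymp D^{1+\sigma}$. For large $n$ we have $D<K\le n$. The target rate is $D/n\asymp D^{-2\sigma}$.

Put $\beta=\sigma/(1+\sigma)<1$. We claim that $\beta\le s'$. For $p\ge2$ this is clear. For $p<2$ we have $s'>1/2$ and $\sigma\le s\le s'+1/2$, so $\beta\le(s'+1/2)/(s'+3/2)\le s'$. The ball is thus bounded in $B^\beta_{2,\infty}$, and
$$\|\theta-\Pi\theta\|^2+\sum_{j\ge J,\,k}\theta_{j,k}^2\le CK^{-2\beta}\le CD/n.\tag{9}$$
The remainders in Lemma 3 therefore satisfy $\mathbb E\|r_i\|^2\le CD/n$.

If $p\ge2$ or $s-\gamma\ge1/p$, then $\sigma=s'$. Project $U_0$ and $V_0$ onto the levels $j\le j_0$. As in the proof of Theorem 2, the risk is at most $C(D^{-2s'}+D/n)$, as required.

In the remaining case put $\gamma'=\min(\gamma,s)$. Then $2\sigma=ps+(2-p)\gamma'$ and $\gamma'\le\sigma$. Let $\eta=\log\Pi\bar L$ if $\gamma=1$, and $\eta=\log\bar L$ if $\gamma>1$. In the second case $\eta$ is Lipschitz, so $\|\eta-\log\Pi\bar L\|^2\le CK^{-2}\le C/n$. In both cases we may write
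$$U_0=\eta+\theta+\xi_1+r_1,\qquad V_0=\eta+\xi_2+r_2,\qquad\mathbb E\|r_i\|^2\le CD/n.$$
Moreover
$$\sum_k|\eta_{j,k}|\le C\,2^{j(1/2-\gamma')}.\tag{10}$$
For $\gamma=1$ this holds because $\eta$ is bounded and monotone. For $\gamma>1$ we have $\eta=\log(1-G)-\int_0^\cdot e^\theta$. The first term is bounded in $C^\gamma$. The second is bounded in $B^{s+1}_{p,\infty}$, because $B^s_{p,\infty}$ is a Banach algebra for $s>1/p$.

Since $ps>1\ge2-p$, we can fix $\varepsilon>0$ with $\nu=ps-(2-p)(1+\varepsilon)>0$. Let $\log A$ and $\log B$ be the wavelet expansions of $U_0$ and $V_0$ over the levels $j<J$, with the coefficients at levels $j_0<j<J$ soft thresholded at
$$t_j=D^{-(\gamma'+1/2)}\,2^{(j-j_0)(1/2+\varepsilon)} .$$
This is a ratio estimator, and $t_j\ge c\,n^{-1/2}2^{(j-j_0)(1/2+\varepsilon)}$. Soft thresholding is a contraction, so discarding $r_1$ and $r_2$ costs at most $CD/n$. The levels $j\le j_0$ contribute at most $CD/n$, and by (9) so do the levels $j\ge J$.

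Consider one coefficient at an intermediate level, dropping the subscripts $j,k$, and let $\tau$ denote soft thresholding at $t$. The error is
$$e=\tau(\eta+\theta+\xi_1)-\tau(\eta+\xi_2)-\theta .$$
Without noise its modulus is at most $\min(|\theta|,2t)$. The noise $\xi_i$ changes it by at most $|\xi_i|$.

If $|\eta|\le t/4$ and $|\theta|\le t/4$, then $\xi_i$ has no effect unless $|\xi_i|>t/2$, and $\mathbb E\xi_i^2\mathbf I_{[|\xi_i|>t/2]}\le4\mathbb E\xi_i^4/t^2$. If $|\theta|>t/4$, then $\mathbb E\xi_i^2\le C/n\le C\min(\theta^2,t^2)$. Thus in all cases
$$\mathbb Ee^2\le C\Big\{t^{2-p}|\theta|^p+\frac1n\mathbf I_{[|\eta|>t/4]}+\frac1{n^2t^2}\Big\}.$$
Now sum over $k$, using the definition of $\Theta^s_p$ for the first term and (10) for the second. Up to constants, the three terms contribute at most
$$D^{-2\sigma}2^{-\nu(j-j_0)},\qquad\frac Dn\,2^{-(\gamma'+\varepsilon)(j-j_0)},\qquad\frac Dn\,2^{-2\varepsilon(j-j_0)} .$$
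Their sum over $j>j_0$ is $\mathcal O(D/n)$. ∎

### Proof of Corollary 2

Choose $s\in(\gamma,\gamma+1)$ with $s-1/2>\alpha$. The ball $\Theta^s_1$ is star-shaped and bounded in $H^\alpha$, and (6) gives $\sigma=(s+\gamma)/2>s-1/2$.

Suppose that (3) holds for the estimator just constructed. Then $\dim S\le CD$, and $\operatorname{dist}^2(\theta,S)\le CD^{-2\sigma}$ on $\Theta^s_1$. Take $2^j\asymp D$ with $2^j\ge2\dim S$. Since $\sum_k\|P_S\psi_{j,k}\|^2\le\dim S$, some $k$ has $\operatorname{dist}^2(\psi_{j,k},S)\ge1/2$. The function $\rho2^{-j(s-1/2)}\psi_{j,k}$ belongs to $\Theta^s_1$, so $D^{-(2s-1)}\le CD^{-2\sigma}$. This is false for large $n$. ∎

### Proof of Proposition 1

The remainders of Lemma 3 and the levels $j\ge J$ contribute at most $C/n$. Let $t$ be the threshold, and let $x=\langle\xi_1-\xi_2,\psi_{j,k}\rangle$. The error in one coefficient is at most $\min(|\theta_{j,k}|,t)+|x|$.

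If $|\theta_{j,k}|>t/2$, then $\mathbb Ex^2\le C\min(\theta_{j,k}^2,t^2)$. Otherwise the term $|x|$ is present only when $|x|>t/2$. For $\kappa\ge1$, Bernstein's inequality bounds the probability of this event by $4n^{-c\kappa}$. By the Cauchy–Schwarz inequality, $\mathbb Ex^2\mathbf I_{[|x|>t/2]}\le Cn^{-2}$ for large $\kappa$. Summing over the $K$ coefficients completes the proof. ∎

### Proof of Proposition 2

Let $\mathcal U$ be a small open ball of continuous functions on the cube. Take $g_0=e^u/4$ and $g_1=e^v/4$ on the cube, and spread the remaining mass of each density uniformly over a fixed disjoint cube.

Assume $R(0)<\infty$. By Fubini's theorem in the model $u=v=0$, there is a value $y$ of the second sample with $\mathbb E\|U-V(y)\|^2<\infty$. Subtract $V(y)$ from both $U$ and $V$. The likelihood ratios between our models are bounded, so $U$ and $V$ are now square integrable in all of them.

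Independence gives $\int\operatorname{Var}U\le R(0)$, which replaces (8). The rest of the proof of Lemma 1 is unchanged. For tensor product wavelets, (2) holds with the supremum norm on the left and $2^{jd/2}$ on the right. The proof of Theorem 1 therefore applies whenever $\alpha>d/2$. ∎
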